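\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\BL}{{\rm BL}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\title{The Brascamp--Lieb Iteration beyond Matrices:\\ Fixed Norms and Gaussian Limits}
\author{Claude}
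\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed-point map that Weber and Sra use to compute Brascamp--Lieb constants acts on positive definite matrices, that is, on ellipsoids or on Gaussians. It extends naturally to arbitrary norms and to arbitrary densities. We ask whether iterating it then produces an ellipsoid or a Gaussian. For norms, every orbit converges as soon as the matrix map has a fixed point, and the fixed norms correspond Thompson-isometrically to the invariant norms of certain compact groups attached to the datum. All limits are Euclidean exactly when these groups are transitive on spheres, which already fails for a simple datum in dimension four. Densities meet no such obstruction. For every simple datum in dimension at least two, a strongly log-concave density with bounded log-Hessian converges to a Gaussian extremizer, at a linear rate that depends only on its condition number and on the spectral gap of the matrix map.
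\end{abstract}

\section{Introduction}
The inequalities of Brascamp and Lieb~\cite{BL1} place those of H\"older, Young and Loomis--Whitney in a single family. A member of the family is specified by a \emph{datum}: surjective linear maps $A_j:\R^d\to\R^{d_j}$ and exponents $w_j>0$, for $j\in[m]$. We write $K_j=\ker A_j$ and always assume $\bigcap_jK_j=\{0\}$.

\begin{defn}
The \emph{Brascamp--Lieb constant} $\BL$ of the datum is the supremum of $\int_{\R^d}\prod_j f_j(A_jx)^{w_j}dx$ over all probability densities $f_j$ on $\R^{d_j}$.
\end{defn}

By Lieb's theorem~\cite{lieb}, it suffices to test Gaussians. Weber and Sra~\cite{WS} search for the optimal covariance by iterating
\begin{equation}\label{eq:G}
G(X)=\Big(\sum\nolimits_j w_jA_j^*(A_jXA_j^*)^{-1}A_j\Big)^{-1},\qquad X\succ0 .
\end{equation}
Their analysis starts from the observation that $G$ is order-preserving and homogeneous, and therefore non-expansive in the Thompson metric.

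Neither property has much to do with matrices. For the square $\phi$ of any norm on $\R^d$, define
\begin{equation}\label{eq:H}
\Hc\phi(x)=\sum\nolimits_jw_j\min_{z\in K_j}\phi(x+z).
\end{equation}
This map is order-preserving and homogeneous, and it sends $\ip{X^{-1}x}{x}$ to $\ip{G(X)^{-1}x}{x}$. Its fixed points are the norms that obey the Parseval identity $\norm{x}^2=\sum_jw_j\norm{x+K_j}^2$ with their own quotient norms. Similarly, for a probability density $f$ on $\R^d$ whose image under $A_j$ has density $f_j$, define
\begin{equation}\label{eq:Gc}
\Gc f=\frac1{Z(f)}\prod\nolimits_j(f_j\circ A_j)^{w_j},\qquad Z(f)=\int\prod\nolimits_j(f_j\circ A_j)^{w_j}\le\BL .
\end{equation}
This map sends $N(0,X)$ to $N(0,G(X))$. Thus $G$ is the restriction of two larger dynamical systems to a finite-dimensional invariant set. We ask whether that set attracts.

\begin{prob}\label{prob}
Does $\Hc$ round every symmetric convex body to an ellipsoid? Does $\Gc$ lead from a non-Gaussian density to a Gaussian extremizer? If not, what are the limits?
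\end{prob}

\subsection{Our approach}
We read $\Hc$ as the Bellman operator of a control problem: an index $j$ is drawn, and the controller may move along $K_j$. In suitable coordinates the default move is an orthogonal projection, and the default process is a quantum trajectory. Such a process approaches \emph{dark subspaces}, on which all further projections act as similarities. An energy estimate shows that an optimal controller stays close to the default for long stretches. The nonlinear dynamics is therefore decided on the dark subspaces.

For densities we track the relative Fisher information to the nearest isotropic Gaussian. A Korn-type inequality shows that the spectral gap of $G$, a quantity defined on matrices, controls all non-Gaussian directions as well.

\subsection{Summary of contributions}
\begin{enumerate}
\item We classify the fixed points of $\Hc$ for every datum, and prove that all orbits converge whenever a fixed point exists (Theorem~\ref{thm:norms}).
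\item We determine exactly when all limits are Euclidean (Corollary~\ref{cor:round}). The obstruction is described by compact linear groups, and every closed orthogonal group containing $-I$ occurs (Theorem~\ref{thm:groups}).
\item For simple data, we prove linear convergence of $\Gc$ to a Gaussian from every density whose potential has its Hessian in an order interval $[\delta I,\Delta I]$. The rate does not involve $d$ or $m$ (Theorem~\ref{thm:dens}).
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:bg} fixes notation, and section~\ref{sec:results} states the results. Section~\ref{sec:related} compares them with earlier work. The main proofs occupy section~\ref{sec:proofs}. Section~\ref{sec:ex} constructs non-Euclidean fixed norms, and section~\ref{sec:disc} lists what remains open.

\section{Background and Notation}\label{sec:bg}
\subsection{Geometric position}
A datum is \emph{simple} if $\sum_jw_jd_j=d$ and $\dim W<\sum_jw_j\dim A_jW$ for all subspaces $W\ne\{0\},\R^d$. The map $G$ has a fixed point exactly when $\BL$ is finite and attained, and this holds for all simple data~\cite{BCCT}. We do not impose the normalization $\sum_jw_j=1$ used in~\cite{WS}.

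The maps $G,\Hc,\Gc$ depend on $A_j$ only through $K_j$, and they commute with linear changes of coordinates. If $G$ has a fixed point, we may therefore assume that it is $I$ and that $A_jA_j^*=I$. Then $\Pi_j=A_j^*A_j$ is the orthogonal projection onto $K_j^\perp$, and
\begin{equation}\label{eq:geo}
\sum\nolimits_jw_j\Pi_j=I .
\end{equation}
We call this \emph{geometric position}. In this position $\BL=1$, and the datum is simple if and only if the $\Pi_j$ have no common invariant subspace besides $\{0\}$ and $\R^d$~\cite{barthe,BCCT}.

For a word $\omega=j_1\cdots j_k$, put $w_\omega=w_{j_1}\cdots w_{j_k}$ and $\Pi_\omega=\Pi_{j_k}\cdots\Pi_{j_1}$. By induction,
\begin{equation}\label{eq:words}
\sum_{|\omega|=k}w_\omega\Pi_\omega^*\Pi_\omega=I,\qquad \Hc^k\phi(x)\le\sum_{|\omega|=k}w_\omega\,\phi(\Pi_\omega x).
\end{equation}

The derivative of $G$ at $I$ is $G'(Y)=\sum_jw_j\Pi_jY\Pi_j$. It is self-adjoint and positive semidefinite on symmetric matrices, it fixes $I$, and
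\begin{equation}\label{eq:gap}
\ip{Y}{Y-G'(Y)}_{\rm F}=\sum\nolimits_jw_j\norm{\Pi_jY(I-\Pi_j)}_{\rm F}^2 .
\end{equation}
For $d\ge2$, the \emph{spectral gap} $g$ is the least eigenvalue of ${\rm id}-G'$ on traceless symmetric matrices. By~\eqref{eq:gap}, simple data have $0<g\le1$.

\subsection{Thompson geometry on norms}
The Thompson metric on the cone of squared norms is
\[
\delta_{\rm T}(\phi,\psi)=\max_{|x|=1}|\log\phi(x)-\log\psi(x)| .
\]
On quadratic forms it agrees with the metric used in~\cite{WS}. Being order-preserving and homogeneous, $\Hc$ is non-expansive for $\delta_{\rm T}$. For $0<\delta\le\Delta$, let $\Nc_{\delta,\Delta}$ be the set of squared norms with $\delta|x|^2\le\phi(x)\le\Delta|x|^2$, and put $\kappa=\Delta/\delta$. In geometric position $\Hc$ preserves this set. Its members satisfy
\begin{equation}\label{eq:lip}
|\phi(x)-\phi(y)|\le\Delta|x-y|\,(|x|+|y|).
\end{equation}

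\subsection{Dark subspaces}
Assume~\eqref{eq:geo}. Let $\Sc$ be the closure of the set of all real multiples of the $\Pi_\omega$, including the empty word. It is closed under products and adjoints. Write $P_E$ for the orthogonal projection onto $E$.

\begin{defn}
A nonzero subspace $E$ is \emph{dark} if $P_E\in\Sc$ and every $T\in\Sc$ restricts to a multiple (possibly zero) of an isometry on $E$. If $E$ is dark, $T\in\Sc$ and $TE\ne\{0\}$, we call $U=TP_E/\norm{TP_E}$ a \emph{transport} from $E$ to $TE$.
\end{defn}

\begin{lem}\label{lem:dark}
\begin{enumerate}
\item The range of a nonzero element of $\Sc$ of least rank is dark.
\item The target of a transport $U$ is dark, and $U^*$ is a transport back.
\item If $E,E'$ are dark and not orthogonal, then $P_{E'}E=E'$.
\item The union $\Lambda$ of all dark subspaces is closed and invariant under $\Sc$.
\end{enumerate}
\end{lem}
\begin{proof}
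(1) If $B\in\Sc$ is positive semidefinite and nonzero, its top spectral projection $\lim_n(B/\norm B)^n$ lies in $\Sc$. Let $T$ have least rank and range $E$. By minimality, $TT^*$ and each $P_ES^*SP_E$ with $S\in\Sc$ are multiples of $P_E$.

(2) We have $P_{UE}=UU^*\in\Sc$. For $S\in\Sc$, the map $SU$ is a multiple of an isometry on $E$, so $S$ is one on $UE$.

(3) $P_{E'}$ is injective on $E$, and $P_E$ is injective on $E'$.

(4) The conditions $P_E\in\Sc$ and $P_ET^*TP_E\in\R P_E$ pass to limits in $P_E$. Invariance follows from (2).
\end{proof}

Transports compose, so being joined by a transport is an equivalence relation on dark subspaces. Inequivalent ones are orthogonal by (3). Hence there are finitely many classes, and we choose representatives $E_1,\dots,E_s$. The transports from $E_i$ to itself form a compact subgroup $\Gamma_i\subseteq O(E_i)$ that contains $-I$. We call it the \emph{holonomy group}.

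\subsection{Log-concave densities}
Let $\Dc_{\delta,\Delta}$ be the set of probability densities $f=e^{-V}$ for which $V-\frac\delta2|x|^2$ and $\frac\Delta2|x|^2-V$ are convex. For such $f$ and any density $p$, we use the Poincar\'e, transport and logarithmic Sobolev inequalities~\cite{BGL}:
\begin{equation}\label{eq:func}
{\rm Var}_f\,u\le\frac1\delta\int|\nabla u|^2f,\qquad
\frac\delta2W_2(p,f)^2\le\KL(p\|f)\le\frac1{2\delta}\int\Big|\nabla\log\frac pf\Big|^2p .
\end{equation}
The adjoint of $\partial_k$ in $L^2(f)$ is $\partial_k^*=(\partial_kV)-\partial_k$. Put $\nabla^*\xi=\sum_k\partial_k^*\xi_k$ and $\Lc=\nabla^*\nabla$. Since $V$ is convex with Lipschitz gradient, $\Lc$ is self-adjoint with domain the weighted Sobolev space $H^2(f)$, and $C_c^\infty$ is dense in $H^1(f)$ and $H^2(f)$~\cite{DPL}. By the Poincar\'e inequality, $\Lc$ is invertible on functions of mean zero.

\section{Overview of our results}\label{sec:results}
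Our first theorem settles Problem~\ref{prob} for norms.

\begin{theorem}\label{thm:norms}
If $G$ has no fixed point, then neither has $\Hc$. Otherwise, in geometric position, the following hold.
\begin{enumerate}
\item For every squared norm $\phi$, the iterates $\Hc^k\phi$ converge in $\delta_{\rm T}$ to a fixed point.
\item The restriction $\phi\mapsto(\phi|_{E_1},\dots,\phi|_{E_s})$ is a bijection
\[
{\rm Fix}(\Hc)\longrightarrow\prod\nolimits_{i=1}^s\{\Gamma_i\text{-invariant squared norms on }E_i\}.
\]
It is an order isomorphism, and an isometry when the product carries the maximum of the Thompson metrics.
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:round}
In geometric position, every orbit of $\Hc$ converges to a quadratic form if and only if each $\Gamma_i$ is transitive on the unit sphere of $E_i$. For a simple datum, $s=1$ and $\dim E_1$ is the least rank of a nonzero element of $\Sc$. If the datum is simple and either $d\le3$ or some $d_j\in\{1,d-1\}$, then every orbit converges to a multiple of $|x|^2$.
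\end{cor}

Simplicity makes the fixed point of $G$ unique up to scale. It does not do the same for $\Hc$.

\begin{theorem}\label{thm:groups}
Every closed subgroup $\Gamma\subseteq O(r)$ containing $-I$ is the holonomy group of a datum with $s=1$. If $\Gamma$ is irreducible, the datum can be chosen simple. Moreover, there is a simple datum on $\R^4$ with non-Euclidean fixed norms.
\end{theorem}

For instance, the unit ball of every $\ell_p^r$ is a central section of a fixed body of one and the same simple datum. For densities, holonomy plays no role.

\begin{theorem}\label{thm:dens}
Let the datum be simple and in geometric position, with $d\ge2$. Let $f\in\Dc_{\delta,\Delta}$, and put $\rho=g^2/(15000\,\kappa^6)$. There is a Gaussian density $\gamma$, with covariance a multiple of $I$, such that for all $k\ge0$
\[
\norm{\Gc^kf-\gamma}_{L^1}\le\frac{3\sqrt{\kappa d}}{\rho}\,(1-\rho)^{k/2},\qquad
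0\le\log\frac{\BL}{Z(\Gc^kf)}\le\kappa d\,(1-\rho)^k .
\]
\end{theorem}

Geometric position enters only the analysis. Running either iteration requires no knowledge of the fixed point of $G$.

\section{Related work}\label{sec:related}
The convergence theory of Brascamp--Lieb scaling concerns matrices. Besides~\cite{WS}, it includes the analysis of alternating scaling by Garg et al.~\cite{GGOW} and the linear rates of Kwok, Lau and Ramachandran~\cite{KLR} under a spectral gap. We know of no earlier study of~\eqref{eq:H} on general norms, and of no convergence theorem for~\eqref{eq:Gc} from non-Gaussian inputs.

Nonlinear Perron--Frobenius theory has general convergence criteria on finite-dimensional cones~\cite{LN,lins}. Closest in form to Theorem~\ref{thm:norms} is a result of Akian and Gaubert~\cite{AG}: eigenvectors of a finite-state Bellman operator are determined by their values on the critical states.

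Dark subspaces are due to Maassen and K\"ummerer~\cite{MK}; our definition adds the condition $P_E\in\Sc$. Lemma~\ref{lem:pur} is a version of their purification theorem, and we prove it with the martingale of Benoist et al.~\cite{BFPP}. Benoist, Pellegrini and Szczepanek~\cite{BPS} describe the invariant measures of a quantum trajectory through the orbits of a compact group acting on a dark subspace. Their work concerns the linear operator $\phi\mapsto\sum_jw_j\phi\circ\Pi_j$, which bounds $\Hc$ only from above. Our new steps are the comparison principle for the controlled process (Lemma~\ref{lem:comp}) and the extension of every invariant norm to a fixed one (Lemma~\ref{lem:ext}).

The map $\Gc$ is the Blahut--Arimoto scheme~\cite{arimoto,blahut} for the entropic form of the inequality~\cite{CCE}, and the identities~\eqref{eq:BA} are the usual ones for such schemes. Here the objective is not concave, so their standard convergence proof does not apply. Heat flow~\cite{CLL,BCCT} also carries general inputs to Gaussian extremizers, but it has the optimal covariance built in. Extremizers were classified by Valdimarsson~\cite{vald}. Recent stability theorems~\cite{BC,ammari,AF} show that inputs with nearly optimal value are close to extremizers or to Gaussians. Theorem~\ref{thm:dens} needs a different estimate, one that forces the value to improve.

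The idea of extracting a Fisher information gain from a Poincar\'e inequality appears in work of Ball, Barthe and Naor~\cite{BBN}. Our Lemma~\ref{lem:korn} combines the $L^2$ duality method based on Bochner's identity with the device behind the almost-Schur lemma of De Lellis and Topping~\cite{DLT}.

\section{Proofs of the results}\label{sec:proofs}
We work in geometric position unless stated otherwise.

\subsection{Convergence and fixed points of $\Hc$}
Write $\phi_k=\Hc^k\phi$. We first show that the uncontrolled process approaches $\Lambda$.

\begin{lem}\label{lem:pur}
The numbers $\eta_k=\max_{|x|=1}\sum_{|\omega|=k}w_\omega\dist(\Pi_\omega x,\Lambda)^2$ tend to $0$. In particular, $\Lambda$ spans $\R^d$.
\end{lem}
\begin{proof}
For $T\in\Sc\setminus\{0\}$, put
\[
\sigma(T)=\frac{T^*T}{\norm T_{\rm F}^2},\qquad \Psi(T)=\norm T_{\rm F}^2\norm{\sigma(T)}_{\rm F}^2,\qquad\Theta(T)=\max_{|x|=1}\dist(Tx,\Lambda)^2 ,
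\]
and let $\Psi(0)=\Theta(0)=0$. Both $\Psi$ and $\Theta$ are continuous, homogeneous of degree two, and at most $\norm T_{\rm F}^2$. Let $\Psi_n(T)=\sum_{|\omega|=n}w_\omega\Psi(\Pi_\omega T)$.

Suppose $\norm T_{\rm F}=1$. By~\eqref{eq:words}, the numbers $p_\omega=w_\omega\norm{\Pi_\omega T}_{\rm F}^2$ with $|\omega|=n$ sum to one, and $\sigma(T)=\sum p_\omega\sigma(\Pi_\omega T)$, where terms with $p_\omega=0$ are omitted. Hence
\[
\Psi_n(T)-\Psi(T)=\sum\nolimits_{|\omega|=n}p_\omega\norm{\sigma(\Pi_\omega T)-\sigma(T)}_{\rm F}^2 .
\]
In particular $\Psi_1\ge\Psi$, so $\Psi_n$ is nondecreasing in $n$.

If $\Psi_n(T)=\Psi(T)$ for all $n$, then every $\Pi_\omega$, and so every element of $\Sc$, is a multiple of an isometry on the range $E$ of $T$. Applied to $T^*$, this shows that $TT^*$ is a positive multiple of $P_E$. Thus $E$ is dark and $\Theta(T)=0$.

For $\epsilon>0$, the compact set $\{T\in\Sc:\norm T_{\rm F}=1,\ \Theta(T)\ge\epsilon\}$ is therefore covered by the increasing open sets $\{\Psi_n>\Psi\}$. So there are $n$ and $C$ with $\Theta\le\epsilon\norm\cdot_{\rm F}^2+C(\Psi_n-\Psi)$ on $\Sc$. Summing over $T=\Pi_\omega$ with weights $w_\omega$ gives
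\[
\eta_k\le\epsilon d+C\big(\Psi_{k+n}(I)-\Psi_k(I)\big).
\]
The sequence $\Psi_k(I)$ is nondecreasing and at most $d$, so $\limsup\eta_k\le\epsilon d$.

Finally, $\Lambda^\perp$ is invariant under all $\Pi_j$. A unit vector in it would force $\eta_k=1$ for all $k$.
\end{proof}

Next we show that control cannot avoid $\Lambda$.

\begin{lem}\label{lem:comp}
For all $\delta,\Delta$ and $\epsilon>0$, there is an integer $q$ such that all $\phi,\psi\in\Nc_{\delta,\Delta}$ satisfy
\[
\max_{|x|=1}(\psi_q-\phi_q)(x)\le\epsilon+\kappa\max_{0\le l\le q}\ \max_{y\in\Lambda,\,|y|=1}(\psi_l-\phi_l)_+(y).
\]
\end{lem}
\begin{proof}
Let $q=nn'$, with $n,n'$ chosen below, and fix a unit vector $x$. Build a tree by setting $x_\emptyset=x$ and, for $|\omega|=l<q$, letting $x_{\omega j}$ minimize $\phi_{q-l-1}$ on $x_\omega+K_j$. At every level $l\le q$,
\begin{equation}\label{eq:tree}
\phi_q(x)=\sum_{|\omega|=l}w_\omega\phi_{q-l}(x_\omega),\qquad\psi_q(x)\le\sum_{|\omega|=l}w_\omega\psi_{q-l}(x_\omega).
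\end{equation}
Give families $y=(y_\omega)_{|\omega|=l}$ the norm $\norm y^2=\sum w_\omega|y_\omega|^2$. Let $x^{(l)}$ be level $l$ of the tree, and put $a_l=\norm{x^{(l)}}^2$. The equality in~\eqref{eq:tree} gives $a_l\le\kappa$.

By~\eqref{eq:geo}, the formula $(Jy)_{\omega j}=\Pi_jy_\omega$ defines a linear isometry $J$ from each level to the next. Since $\Pi_jx_{\omega j}=\Pi_jx_\omega$, Pythagoras' theorem gives
\[
\norm{x^{(l+1)}-Jx^{(l)}}^2=a_{l+1}-a_l .
\]
Some $l\in\{n,2n,\dots,q\}$ has $a_l-a_{l-n}\le\kappa/n'$. For this $l$, the triangle and Cauchy--Schwarz inequalities give $\norm{x^{(l)}-J^nx^{(l-n)}}\le\sqrt{\kappa n/n'}$.

Let $y_\omega$ be a point of $\Lambda$ nearest to $x_\omega$. Then $|y_\omega|\le|x_\omega|$, because $\Lambda$ is a union of subspaces. By the definition of $\eta_n$,
\[
\norm{x^{(l)}-y}\le\sqrt\kappa\,\big(\sqrt{n/n'}+\sqrt{\eta_n}\big).
\]
By~\eqref{eq:lip}, replacing $x_\omega$ by $y_\omega$ changes each sum in~\eqref{eq:tree} by at most $2\Delta\kappa(\sqrt{n/n'}+\sqrt{\eta_n})$. Choose $n$, and then $n'$, to make this at most $\epsilon/2$. Subtracting the two sums and using $\norm y^2\le\kappa$ proves the claim.
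\end{proof}

On $\Lambda$ itself, a maximum principle suffices.

\begin{lem}\label{lem:on}
Let $E$ be dark and $x\in E$. The limit $\lim_k\phi_k(Ux)$ exists and is the same for all transports $U$ out of $E$.
\end{lem}
\begin{proof}
Let $\phi\in\Nc_{\delta,\Delta}$ and $|x|=1$. The set $\Omega$ of all the vectors $Ux$ is compact. If $y\in\Omega$ and $T\in\Sc$, then $Ty\in|Ty|\,\Omega$. Any point of $\Omega$ is mapped to any other by an element of $\Sc$. Put $\mu_k=\max_\Omega\phi_k$. For $y\in\Omega$, \eqref{eq:words} gives
\begin{equation}\label{eq:sub}
\phi_{k+n}(y)\le\sum_{|\omega|=n}p_\omega(y)\,\phi_k\Big(\frac{\Pi_\omega y}{|\Pi_\omega y|}\Big),\qquad p_\omega(y)=w_\omega|\Pi_\omega y|^2,\quad\sum_{|\omega|=n}p_\omega(y)=1 .
\end{equation}
Hence $\mu_k$ decreases to a limit $\mu$.

Fix $\epsilon>0$. We claim that there are $n$ and $p>0$ with the following property: for all $y,z\in\Omega$, some word of length $n$ has $p_\omega(y)\ge p$, with $\Pi_\omega y/|\Pi_\omega y|$ within $\epsilon$ of $\pm z$.

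Given a pair $(y,z)$, choose $j$ with $\Pi_jy\ne0$ and $T\in\Sc$ with $T\Pi_jy=z$. Approximating $T$ by a multiple of a word yields a nonempty word that works on a neighborhood of $(y,z)$. Finitely many such neighborhoods cover $\Omega\times\Omega$. Repeating the last letter of a word does not change $\Pi_\omega$, so their words can be given a common length. This proves the claim.

Apply~\eqref{eq:sub} at a maximizer $y$ of $\phi_{k+n}$ on $\Omega$. With~\eqref{eq:lip} we get, for every $z\in\Omega$,
\[
\mu_k-\mu_{k+n}\ge p\,\big(\mu_k-\phi_k(z)-2\Delta\epsilon\big).
\]
Letting $k\to\infty$ and then $\epsilon\to0$ shows that $\phi_k(z)\to\mu$.
\end{proof}

It remains to realize prescribed values on the dark subspaces.

\begin{lem}\label{lem:ext}
For $i=1,\dots,s$, let $N_i$ be a $\Gamma_i$-invariant norm on $E_i$. There is a squared norm $\phi$ such that $\phi_k|_{E_i}=N_i^2$ for all $k$ and $i$.
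\end{lem}
\begin{proof}
For a dark subspace $E$, set $N_E(x)=N_i(Ux)$, where $U$ is a transport from $E$ to some $E_i$. By invariance, this does not depend on $U$. By Lemma~\ref{lem:dark}, if $E,E'$ are dark and $T\in\Sc$ maps $E$ into $E'$, then
\begin{equation}\label{eq:conf}
N_{E'}(Tx)=\norm{TP_E}\,N_E(x)\qquad(x\in E).
\end{equation}
Define $\nu(x)=\sup_EN_E(P_Ex)$, the supremum over all dark subspaces. This is a norm, since $\Lambda$ spans $\R^d$. Taking $T=P_{E'}$ in~\eqref{eq:conf} shows that $\nu=N_E$ on each dark $E$. Put $\phi=\nu^2$. For $x\in E$, \eqref{eq:words} and~\eqref{eq:conf} give
\[
\phi_k(x)\le\sum\nolimits_{|\omega|=k}w_\omega\norm{\Pi_\omega P_E}^2N_E(x)^2=N_E(x)^2 .
\]

For the reverse inequality it suffices to prove $\Hc\phi\ge\phi$. Fix a dark $E$ and put $c_j=\norm{\Pi_jP_E}$, so that $\sum_jw_jc_j^2=1$. If $c_j\ne0$, then $E'=\Pi_jE$ is dark and $P_E\Pi_j=P_E\Pi_jP_{E'}$. Thus~\eqref{eq:conf} gives $N_E(P_E\Pi_jy)\le c_j\nu(y)$ for all $y\in\R^d$. This also holds if $c_j=0$.

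Now let $x\in\R^d$ and $x_j\in x+K_j$. Then $x=\sum_jw_j\Pi_jx_j$, and so
\[
N_E(P_Ex)\le\sum\nolimits_jw_jc_j\nu(x_j)\le\Big(\sum\nolimits_jw_j\phi(x_j)\Big)^{1/2}.
\]
Maximize over $E$ and minimize over the $x_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norms}]
For the first assertion we do not assume geometric position. If $\Hc$ has a fixed point, every orbit is bounded in $\delta_{\rm T}$. Take an orbit $(\phi_k)$ of quadratic forms, and put $\bar\phi_n=\frac1n\sum_{k<n}\phi_k$. Since $\Hc$ is concave, $\Hc\bar\phi_n\ge\bar\phi_n+(\phi_n-\phi_0)/n$. A limit point $\psi$ of $(\bar\phi_n)$ is thus a positive definite quadratic form with $\Hc\psi\ge\psi$. Its orbit is increasing and bounded, so it converges to a quadratic fixed point. This gives a fixed point of $G$.

(1) By Lemma~\ref{lem:on} and~\eqref{eq:lip}, $\phi_k$ converges uniformly on the unit vectors of $\Lambda$. Lemma~\ref{lem:comp}, applied to pairs $(\phi_k,\phi_{k'})$, shows that the orbit is uniformly Cauchy on the whole unit sphere. Its limit lies in the same set $\Nc_{\delta,\Delta}$ as $\phi$, and it is fixed because $\Hc$ is non-expansive.

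(2) By Lemma~\ref{lem:on}, a fixed point is invariant under all transports. So its restrictions to the $E_i$ are $\Gamma_i$-invariant and determine it on $\Lambda$. If two fixed points satisfy $\psi\le\phi$ on every $E_i$, then they do so on $\Lambda$, and hence everywhere by Lemma~\ref{lem:comp}. This gives injectivity and the statement on order. Applied to positive multiples of fixed points, it gives the isometry. Surjectivity follows from Lemma~\ref{lem:ext} and~(1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:round}]
Let $W_i$ be the span of the class of $E_i$. These subspaces are invariant and mutually orthogonal, and they span $\R^d$. So the quadratic forms $\sum_it_i|P_{W_i}x|^2$ with $t_i>0$ are fixed. If every $\Gamma_i$ is transitive, their restrictions exhaust the product in Theorem~\ref{thm:norms}, and there are no other fixed points.

Suppose instead that the $\Gamma_i$-orbit $\Omega$ of a unit vector misses a unit vector $z\in E_i$. Choose $t$ with $\max_{y\in\Omega}\ip yz<t<1$. The convex hull of $\Omega$ and the ball of radius $t$ is an invariant symmetric body. Its boundary contains an open piece of the sphere of radius $t$, but it is not that ball. Hence it is not an ellipsoid, and its norm extends to a non-Euclidean fixed point.

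For simple data $W_1=\R^d$, so $s=1$, and Lemma~\ref{lem:dark}(1) identifies $\dim E_1$. If some $d_j=1$, then $\dim E_1=1$. Suppose $d_j=d-1$ and $\dim E_1\ge2$. Every dark subspace then meets $K_j^\perp$ nontrivially, so $\Pi_j$ is isometric on it. This gives $\Lambda\subseteq K_j^\perp$, a contradiction. So again $\dim E_1=1$, and $\Gamma_1=\{\pm1\}$ is transitive. Finally, a simple datum with $d\in\{2,3\}$ has some $d_j\in\{1,d-1\}$, and the case $d=1$ is trivial.
\end{proof}

\subsection{Non-asymptotic convergence of $\Gc$}
Dilations commute with $\Gc$ and preserve $Z$, so we assume $\Delta=1$ and $\delta=1/\kappa$. For $f=e^{-V}$, let $\E$ denote expectation under $f$, and let $\E_j$ denote conditional expectation given $\Pi_jx$.

\begin{lem}\label{lem:inv}
If $f\in\Dc_{\delta,\Delta}$, then $\Gc f=e^{-V^+}\in\Dc_{\delta,\Delta}$, and $\nabla V^+=\sum_jw_j\E_j\Pi_j\nabla V$.
\end{lem}
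\begin{proof}
For $y\in K_j^\perp$, put $V_j(y)=-\log\int_{K_j}e^{-V(y+z)}dz$. As in~\cite{BL2}, the function $V_j-\frac\delta2|y|^2$ is convex because marginals of log-concave functions are log-concave, and $\frac\Delta2|y|^2-V_j$ is convex by H\"older's inequality. Since $V^+=\sum_jw_jV_j\circ\Pi_j+\log Z(f)$, the first claim follows from~\eqref{eq:geo}. For the second, differentiate under the integral.
\end{proof}

Below, $\norm\cdot$ and $\ip\cdot\cdot$ refer to $L^2(f)$, summed over components, and $\norm u_{H^1}^2=\norm u^2+\norm{\nabla u}^2$. Define
\[
\bar x=\E x,\qquad\alpha=\frac d{\norm{x-\bar x}^2},\qquad v=\nabla V-\alpha(x-\bar x),\qquad e(f)=\norm v^2 .
\]
Integration by parts gives $\E\nabla V=0$, $\ip{\nabla V}{x-\bar x}=d$ and $\norm{\nabla V}^2=\E\tr\nabla^2V\le d$. Hence $\E v=0$ and $\ip vx=0$, so that
\begin{equation}\label{eq:e}
e(f)=\min_{t\in\R,\ b\in\R^d}\norm{\nabla V-tx-b}^2\le d .
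\end{equation}
The Poincar\'e and Cauchy--Schwarz inequalities give $1/\kappa\le\alpha\le1$. The next lemma is the main estimate.

\begin{lem}\label{lem:korn}
With $c=g/(49\kappa^2)$, we have $\sum_jw_j\norm{\Pi_jv-\E_j\Pi_jv}^2\ge c\,\norm v^2$.
\end{lem}
\begin{proof}
The commutation rule $\partial_l\partial_k^*=\partial_k^*\partial_l+\partial_k\partial_lV$ yields Bochner's identity
\[
\norm{\nabla^*\xi}^2=\ip{(\nabla^2V)\xi}{\xi}+\sum\nolimits_{k,l}\ip{\partial_k\xi_l}{\partial_l\xi_k}
\]
for smooth compactly supported fields, and by density on $H^1(f)$. We use three consequences:
\begin{equation}\label{eq:boch}
\norm{\nabla^*\xi}\le\norm\xi_{H^1},\qquad\norm{\nabla u}_{H^1}^2\le\kappa\norm{\Lc u}^2,\qquad\norm{\nabla^2u}\le\norm{\Lc u}.
\end{equation}
Let $M=\nabla v=\nabla^2V-\alpha I$. We will construct a traceless symmetric matrix field $\Xi$ with
\begin{equation}\label{eq:test}
\ip M\Xi=\norm v^2,\qquad\norm\Xi_{H^1}\le7\kappa\norm v .
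\end{equation}

\paragraph{A first test field.}
Let $\Xi^0$ have rows $\nabla\Lc^{-1}v_i$. Then $\ip M{\Xi^0}=\norm v^2$ and $\norm{\Xi^0}_{H^1}^2\le\kappa\norm v^2$. Its trace $\tau$ satisfies
\[
\E\tau=\ip I{\Xi^0}=\ip xv=0,\qquad\norm\tau_{H^1}^2\le d\kappa\norm v^2 .
\]

\paragraph{Removing the trace.}
Put $\zeta=\nabla\Lc^{-1}\tau$. Then $\norm\zeta_{H^1}^2\le\kappa\norm\tau^2$. The commutation rule gives $\Lc\zeta=\nabla\tau-(\nabla^2V)\zeta$ in the weak sense, so $\zeta\in H^2(f)$. By~\eqref{eq:boch},
\[
\norm\zeta_{H^1}^2+\norm{\nabla^2\zeta}^2\le\kappa\norm\tau^2+2\norm{\nabla\tau}^2+2\norm\zeta^2\le3\kappa\norm\tau_{H^1}^2 .
\]
Define $R_{ik}=\partial_k^*\zeta_i$, so that $\tr R=\tau$. We have
\[
\partial_lR_{ik}=\partial_k^*\partial_l\zeta_i+(\partial_k\partial_lV)\zeta_i,\qquad\norm{\partial_k^*u}\le\norm u_{H^1},\qquad\norm{\nabla^2V}_{\rm F}^2\le d\ \text{ a.e.}
\]
It follows that
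\[
\norm R_{H^1}^2\le d\norm\zeta_{H^1}^2+2d\norm{\nabla\zeta}_{H^1}^2+2d\norm\zeta^2\le9d\kappa\norm\tau_{H^1}^2\le9d^2\kappa^2\norm v^2 .
\]
Since $M$ is a Hessian, $\sum_k\partial_kM_{ik}=\partial_i\tr M$ as distributions. Testing against $f\zeta$ gives $\ip MR=\ip{\tr M}{\nabla^*\zeta}=\ip M{\tau I}$. This is justified by approximating $\zeta$ in $H^1(f)$, because $M$ is bounded.

Therefore the field $\Xi^0+(R-\tau I)/(d-1)$ has the same pairing with $M$ as $\Xi^0$. It is traceless, so it is the traceless part of $\Xi^0+R/(d-1)$. Let $\Xi$ be its symmetric part. Then $\norm\Xi_{H^1}\le\big(\sqrt\kappa+\frac{3d\kappa}{d-1}\big)\norm v$, which proves~\eqref{eq:test}.

\paragraph{Using the gap.}
Let $Y=({\rm id}-G')^{-1}\Xi$ pointwise, and put $Y_j=\Pi_jY(I-\Pi_j)$. By~\eqref{eq:geo}, and by~\eqref{eq:gap} applied to $Y$ and its derivatives,
\[
\sum\nolimits_jw_jY_j=\Xi,\qquad\sum\nolimits_jw_j\norm{Y_j}_{H^1}^2\le g^{-1}\norm\Xi_{H^1}^2 .
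\]
Let $u_j=\nabla^*Y_j$, taken row by row. Then $u_j=\Pi_ju_j$ and $\norm{u_j}\le\norm{Y_j}_{H^1}$. The rows of $Y_j$ lie in $K_j$, so they are orthogonal to the gradient of any function of $\Pi_jx$. Hence $\E_ju_j=0$, and
\begin{align*}
\norm v^2=\sum\nolimits_jw_j\ip v{u_j}&=\sum\nolimits_jw_j\ip{\Pi_jv-\E_j\Pi_jv}{u_j}\\
&\le\Big(\sum\nolimits_jw_j\norm{\Pi_jv-\E_j\Pi_jv}^2\Big)^{1/2}\frac{7\kappa}{\sqrt g}\,\norm v .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dens}]
Write $f^+=\Gc f$. Lemma~\ref{lem:korn} gives a contraction in $L^2(f)$. We pay for the change of measure from $f$ to $f^+$ with entropy.

\paragraph{Entropy.}
Let $h$ denote differential entropy, and put $\Fc(f)=\sum_jw_jh(f_j)-h(f)$. Substituting~\eqref{eq:Gc} gives
\begin{equation}\label{eq:BA}
\KL(f\|f^+)=\Fc(f)+\log Z(f),\qquad\Fc(f^+)=-\log Z(f)-\sum\nolimits_jw_j\KL(f_j^+\|f_j).
\end{equation}
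Since $Z(f)\le\BL=1$, we obtain
\begin{equation}\label{eq:mono}
0\le-\log Z(f)\le\Fc(f),\qquad\KL(f\|f^+)\le\Fc(f)-\Fc(f^+).
\end{equation}
Let $\gamma_f=N(\bar x,\alpha^{-1}I)$, with marginals $\gamma_{f,j}$. By~\eqref{eq:geo}, $\gamma_f=\prod_j(\gamma_{f,j}\circ A_j)^{w_j}$. Together with the logarithmic Sobolev inequality for $\gamma_f$, this gives
\begin{equation}\label{eq:lsi}
\Fc(f)=\KL(f\|\gamma_f)-\sum\nolimits_jw_j\KL(f_j\|\gamma_{f,j})\le\KL(f\|\gamma_f)\le\tfrac\kappa2\,e(f).
\end{equation}

\paragraph{One step.}
By Lemma~\ref{lem:inv}, the field $v^+=\nabla V^+-\alpha(x-\bar x)$ is $1$-Lipschitz and equals $\sum_jw_j\E_j\Pi_jv$. For $y_j\in K_j^\perp$, \eqref{eq:geo} implies $|\sum_jw_jy_j|^2\le\sum_jw_j|y_j|^2$. So Lemma~\ref{lem:korn} gives
\[
\norm{v^+}^2\le\sum\nolimits_jw_j\norm{\E_j\Pi_jv}^2=\norm v^2-\sum\nolimits_jw_j\norm{\Pi_jv-\E_j\Pi_jv}^2\le(1-c)\,e(f).
\]
By~\eqref{eq:e} for $f^+$, and an optimal coupling of $f$ and $f^+$,
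\[
\sqrt{e(f^+)}\le\norm{v^+}_{L^2(f^+)}\le\sqrt{(1-c)\,e(f)}+W_2(f,f^+).
\]
Square this, using $(\sqrt{1-c}\,a+b)^2\le(1-\frac c2)a^2+\frac2cb^2$. With~\eqref{eq:func} for $f^+$ and~\eqref{eq:mono}, we find
\[
e(f^+)\le\Big(1-\frac c2\Big)e(f)+\frac{4\kappa}c\big(\Fc(f)-\Fc(f^+)\big).
\]

\paragraph{Conclusion.}
Put $\Phi=e+\frac{4\kappa}c\Fc$. The last inequality reads $\Phi(f^+)\le\Phi(f)-\frac c2e(f)$, and~\eqref{eq:lsi} gives $\Phi\le\frac{3\kappa^2}ce$. Hence
\[
\Phi(f^+)\le\Big(1-\frac{c^2}{6\kappa^2}\Big)\Phi(f)\le(1-\rho)\,\Phi(f).
\]
By Lemma~\ref{lem:inv} this can be iterated. Since $\Phi(f)\le3\kappa^2d/c$, we get $\Fc(\Gc^kf)\le\kappa d(1-\rho)^k$. The bound on $Z$ now follows from~\eqref{eq:mono}.

By~\eqref{eq:mono} and Pinsker's inequality, $\norm{\Gc^{k+1}f-\Gc^kf}_{L^1}\le\sqrt{2\kappa d}\,(1-\rho)^{k/2}$. Summing the geometric series yields a limit $\gamma$ with the stated error. Finally, $e(\Gc^kf)\to0$. By~\eqref{eq:lsi}, $\gamma$ is then an $L^1$ limit of isotropic Gaussians with variances in $[1,\kappa]$, so it is one itself.
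\end{proof}

\section{Data with non-Euclidean fixed norms}\label{sec:ex}
\begin{lem}\label{lem:iso}
Let $\Gamma\subseteq O(r)$ be a closed subgroup containing $-I$. Suppose that a datum in geometric position has $d_j=r$ and $A_iA_j^*\in\R\Gamma$ for all $i,j$.
\begin{enumerate}
\item Each $K_j^\perp$ is dark. Under the identification by $A_j$, its holonomy group lies in $\Gamma$ and contains the normalization of every nonzero $A_j\Pi_\omega A_j^*$.
\item For every $\Gamma$-invariant norm $N$, the function $\phi(x)=\sum_jw_jN(A_jx)^2$ is fixed by $\Hc$.
\end{enumerate}
\end{lem}
\begin{proof}
Every element of $\Sc$ is a multiple of $I$ or of some $A_i^*UA_k$ with $U\in\Gamma$. This gives~(1).

For (2), put $c_{ij}=\norm{A_iA_j^*}$, so that $\sum_jw_jc_{ij}^2=1$. From $A_ix=\sum_jw_j(A_iA_j^*)A_jx$ and the Cauchy--Schwarz inequality, we get $N(A_ix)^2\le\phi(x)$. Also $\phi(\Pi_ix)=N(A_ix)^2$. So the minimum of $\phi$ on $x+K_i$ is $N(A_ix)^2$.
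\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
As a compact Lie group, $\Gamma$ has a dense subgroup with finitely many generators $U_1,\dots,U_q$. Let $n=q+2$. For $1\le a<b\le n$, put $U_{ab}=U_{b-2}$ if $a=2$, and $U_{ab}=I$ otherwise. On $(\R^r)^n$, take the maps
\[
x\mapsto x_a\quad(1\le a\le n),\qquad x\mapsto\frac{x_a\pm U_{ab}x_b}{\sqrt2}\quad(a<b),
\]
all with exponent $1/n$. The parallelogram law gives~\eqref{eq:geo}. Two distinct maps either share at most one block or have orthogonal rows, so Lemma~\ref{lem:iso} applies.

Projecting from block $b$ to a subspace of the pair $\{a,b\}$, and then to block $a$, acts as $\pm U_{ab}/2$. Thus all blocks are equivalent. They span the space, so $s=1$. The cycle through the blocks $1,2,i+2$ produces $U_i^{\pm1}$, so the holonomy group is $\Gamma$. An invariant subspace is the sum of its intersections with the blocks, and these are copies of one $\Gamma$-invariant subspace of $\R^r$. So the datum is simple if $\Gamma$ is irreducible.

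For the last claim, let $B$ be the real $4\times4$ matrix of left multiplication by the quaternion $(\mathbf i+\mathbf j+\mathbf k)/\sqrt3$. It is orthogonal and skew-symmetric, with off-diagonal entries $\pm1/\sqrt3$. So $I+\sqrt{-1}\,B$ is twice a Hermitian projection of rank two. It is therefore the Gram matrix of unit vectors $z_1,\dots,z_4\in\mathbb C^2$ with $\frac12\sum_jz_jz_j^*=I$.

Take $A_j=z_j^*$, viewed as a map $\R^4\to\R^2$, and $w_j=1/2$. Lemma~\ref{lem:iso} applies with the group generated by a quarter turn, and $A_1\Pi_2\Pi_3A_1^*$ is a nonzero multiple of a quarter turn. So this group is the holonomy group. It is irreducible and not transitive.

A nonzero invariant subspace meets some $K_j^\perp$ nontrivially. It then contains $K_j^\perp$ by irreducibility, and the other three planes by projection. Hence the datum is simple. An explicit non-Euclidean fixed point is
\[
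\phi(x)=\sum\nolimits_{j=1}^4\max\big\{|{\rm Re}\,z_j^*x|,\ |{\rm Im}\,z_j^*x|\big\}^2 .\qedhere
\]
\end{proof}

By Corollary~\ref{cor:round}, four is the least dimension in which a simple datum can behave in this way. Two classical data show that rigidity of fixed norms and rigidity of extremizers are independent properties.

\begin{example}[Young]
Take the maps $x$, $y$, $x-y$ on $\R^n\times\R^n$, with exponents $2/3$. All extremizers are Gaussian. In geometric position $A_iA_j^*=\pm\frac12I$ for $i\ne j$, so $s=1$ and $\Gamma_1=\{\pm I\}$. The fixed points of $\Hc$ are therefore exactly the functions $N(x)^2+N(y)^2+N(x-y)^2$, where $N$ is an arbitrary norm on $\R^n$.
\end{example}

\begin{example}[Loomis--Whitney]
Let the $K_j$ be the coordinate axes, with exponents $1/(d-1)$. The marginals of any product density are extremizers. The dark subspaces are the axes, so $\Hc$ rounds every symmetric convex body to an axis-parallel ellipsoid.
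\end{example}

\section{Discussion}\label{sec:disc}
The two extensions of $G$ give different answers to Problem~\ref{prob}. The iteration on norms retains one invariant norm for each holonomy group, and nothing else. For simple data, the iteration on $\Dc_{\delta,\Delta}$ retains only a location and a scale.

Our results have limits. Theorem~\ref{thm:norms} rests on compactness and gives no rate. Theorem~\ref{thm:dens} covers only simple data, and we do not expect its exponents in $g$ and $\kappa$ to be sharp. It is a statement about dynamics: for computing $\BL$, iterating matrices remains cheaper than integrating densities.

Some hypothesis on the initial density is necessary. Let $f$ be uniform on two small balls around $\pm a$, where $A_1a\ne0$. All its iterates are even, and their $A_1$-marginals stay supported on two disjoint balls, so there is no Gaussian limit. We leave open the rate of convergence, after rescaling, from a general log-concave density.

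\end{document}
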